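\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{idea}[theorem]{Main Idea}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\epavg}{\varepsilon_{\mathsf{avg}}}
\newcommand{\ps}{\pi^\star}
\newcommand{\tL}{\widetilde L}
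\newcommand{\TV}{D_{\mathsf{TV}}}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Predict}{\mathsf{Predict}}
\newcommand{\Update}{\mathsf{Update}}
\newcommand{\Store}{\mathsf{Store}}
\newcommand{\Value}{\mathsf{Value}}
\newcommand{\Rollout}{\mathsf{Rollout}}

\title{Provably Training Low Logit Rank Language Models\\ from Outcome Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golowich, Liu and Shetty showed that a language model of approximately low logit rank can be copied in polynomial time by querying its next-token logits. Their algorithm needs a teacher. In post-training there is none: the model we want is the maximizer of a KL-regularized reward, and we observe only a noisy score for each complete response.

We give a polynomial-time algorithm that \emph{learns this optimal model from outcome rewards alone}. It assumes that the logits to be learned have approximately low rank and are spanned by some known strings, which may be random text. It is given no features and no demonstrations, and the base model may assign exponentially small probability to the optimal responses. In particular, the algorithm learns every model whose logits are sparse polynomials, and every bounded input-switched affine network with slightly perturbed token embeddings and more tokens than dimensions. A variant tolerates errors that are small only on average. We also show that some such spanning condition is needed. Without one, the problem is cryptographically hard even with exactly low rank, demonstrations from the optimal model, and a base model that covers it within a factor of four.
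\end{abstract}

\section{Introduction}

A theory of language models needs assumptions that are broad enough to describe real models and structured enough to support algorithms. \emph{Low logit rank} is a recent candidate. Golowich, Liu and Shetty \cite{GLS25a} arranged the logits of a model in a matrix, with a row for each history and a column for each future, and found that for many modern models this matrix is close to one of low rank. They then proved that any model for which the approximation is good enough can be learned in polynomial time from queries to its logits \cite{GLS25b}.

That theorem concerns a model that already exists. Much of modern training aims at a model that does not exist yet. In reinforcement learning (RL) we start from a base model and a reward, and seek the model that best trades reward against distance from the base. Nobody can report its logits, since each is a difference of log-partition functions over exponentially many continuations. The authors of \cite{GLS25b} list post-training among the directions that their framework might reach. We study two questions.
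\begin{itemize}
\item If the optimal model has low logit rank, can it be found efficiently from scores of complete responses?
\item Can this be done when the base model essentially never produces the optimal responses?
\end{itemize}
The second question matters because efficient post-training is often limited by \emph{coverage}, the probability that the base model gives to good responses \cite{FMR25,ME26}. Known features for the optimal value function offer a way past this limit \cite{FMR25}. Low logit rank says only that features exist.

We answer both questions positively under a spanning condition, and show that the first answer is negative without it. To our knowledge, this is the first polynomial-time guarantee for learning low logit rank models from rewards with unknown features.

\subsection{Post-Training and Low Logit Rank}

Fix an alphabet $\Sigma$ of size $q\ge2$ and integers $0\le p<T$. The first $p$ tokens of $y\in\Sigma^T$ form the \emph{prompt} and the others form the \emph{response}. We write $\circ$ for concatenation and $\varnothing$ for the empty sequence. A \emph{policy} $\pi$ gives a next-token distribution $\pi(\cdot\mid h)$ for every $h$ with $p\le|h|<T$.

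\begin{definition}[Post-training]
An instance consists of a base policy $\pi_0$ of full support, a reward $r:\Sigma^T\to[0,1]$ and a parameter $\beta\in(0,1]$. For a distribution $\cP$ over prompts, the objective is
\[
J(\pi)=\E_{x\sim\cP}\Big[\E_{f\sim\pi(\cdot\mid x)}\,r(x\circ f)-\beta\,\KL\big(\pi(\cdot\mid x)\,\|\,\pi_0(\cdot\mid x)\big)\Big].
\]
The learner knows $\beta$ and can evaluate $\pi_0$. It can submit any $y\in\Sigma^T$ to a \emph{reward oracle}, which returns an independent random number in $[0,1]$ with mean $r(y)$.
\end{definition}

It is standard that $J$ is maximized, for every $\cP$, by the policy
\begin{equation}\label{eq:opt}
\ps(a\mid h)=\pi_0(a\mid h)\,e^{V(h\circ a)-V(h)},\qquad V(h):=\log\E_{f\sim\pi_0(\cdot\mid h)}\,e^{r(h\circ f)/\beta},
\end{equation}
and that $J(\ps)-J(\pi)=\beta\,\E_{x\sim\cP}\KL(\pi(\cdot\mid x)\|\ps(\cdot\mid x))$.

\begin{definition}[Logit shift]
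For $p\le|h|<T$ and $a\in\Sigma$, the \emph{logit shift} is
\[
L(h\circ a):=V(h\circ a)-\frac1q\sum_{a'\in\Sigma}V(h\circ a').
\]
It has \emph{rank at most $d$} if for each $s<T$ the matrix $(L(h\circ f))_{h,f}$ has rank at most $d$. Here the histories $h$ range over $\Sigma^s$, and the futures $f$ range over nonempty sequences with $p<s+|f|\le T$.
\end{definition}

Thus $|L|\le1/\beta$ and $\ps(a\mid h)\propto\pi_0(a\mid h)e^{L(h\circ a)}$. The shift is the difference between the mean-centered logits of $\ps$ and of $\pi_0$. If both models have logit rank $d$, it has rank at most $2d$. We assume nothing about $\pi_0$ itself. When $\pi_0$ is uniform, $L$ is the mean-centered logit of $\ps$, and the task is to learn a model from noisy values of its unnormalized log-likelihood.

Low rank cannot be enough. Let $p=0$, let $\pi_0$ be uniform on $\{\pm1\}^T$, let $\beta=1/T$, and let $r$ be the indicator of a secret string. Then $\ps$ outputs the secret with probability at least $1/2$. The shift has rank one, since only prefixes of the secret have nonzero rows. Yet finding the secret takes $\Omega(2^T)$ queries. The trouble is that the row space has a direction which no ordinary string reaches. The next definition excludes this.

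\begin{definition}[Seeds]\label{def:seeds}
Let $\kappa\ge1$ and $\ep_0\ge0$. Sets $\cH_s\subseteq\Sigma^s$ for $0\le s<T$, with $\cH_0=\{\varnothing\}$, are \emph{$(\kappa,\ep_0)$-seeds} if for every $h\in\Sigma^s$ there is $c\in\R^{\cH_s}$ with $\|c\|_1\le\kappa$ such that, for all futures $f$,
\begin{equation}\label{eq:seed}
\Big|L(h\circ f)-\sum_{g\in\cH_s}c_g\,L(g\circ f)\Big|\le\ep_0 .
\end{equation}
Their \emph{size} is $m=\max_s|\cH_s|$.
\end{definition}

The learner receives only the strings in $\cH_s$. It knows neither their logits nor the coefficients $c$. Seeds of size $m$ imply that $L$ is entrywise $\ep_0$-close to rank $m$. Conversely, a shift of rank $d\ge1$ has $(d,0)$-seeds of size at most $d$, given by rows of maximal volume. So the assumption is low logit rank together with a known spanning set.

Seeds need not be good responses. The definition is motivated by an experiment of \cite{GLS25a}, in which the continuation of a real prompt is generated from a linear combination of the logits that follow nonsensical prompts.

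\subsection{Our Contributions}

\begin{theorem}[Main theorem; informal version of Theorem~\ref{thm:main}]
Suppose we are given $(\kappa,\ep_0)$-seeds of size $m$, a reward oracle and prompts from any distribution. For any $\ep\ge\widetilde O(T^2\sqrt{mq})\cdot\ep_0$, we can find in time $\poly(T,q,m,\kappa,1/\beta,1/\ep)$ an efficiently sampleable policy that is $\ep$-close to $\ps$, both in total variation and in objective value.
\end{theorem}

No coverage coefficient appears, although $\ps/\pi_0$ can be exponential in $1/\beta$. The algorithm also works online. It answers an infinite, adversarially chosen stream of prompts, drawing every token from nearly the optimal distribution, with polynomially many reward queries \emph{in total}. Pairwise preferences can replace rewards (Remark~\ref{rem:pref}). We complement the theorem in three ways.

\paragraph{Average-case errors.} The approximation in \cite{GLS25b} needs to hold only on average, whereas \eqref{eq:seed} is uniform. Theorem~\ref{thm:avg} allows average error, provided that random text spans the futures as well as the histories.

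\paragraph{Classes in which seeds come for free.} If the shift is a sparse polynomial of any degree, random strings are seeds (Corollary~\ref{cor:sparse}). If it is computed by a bounded input-switched affine network with slightly perturbed token embeddings and $q>d$, then $d+1$ fixed strings of each length are seeds (Corollary~\ref{cor:smooth}).

\paragraph{Demonstrations cannot replace seeds.} Samples from $\ps$ span its typical histories, which is what the algorithm of \cite{GLS25b} uses them for. One might therefore expect demonstrations and rewards to suffice together. Theorem~\ref{thm:hard} shows that they do not, assuming pseudorandom functions in $\mathsf{NC}^1$. This holds even when $\ps\le4\pi_0$ on every prompt that occurs.

\section{Technical Overview}

Call the restriction of $L$ to $\Sigma^t$ \emph{level $t$}. Level $T$ is easy to query, because $V=r/\beta$ on complete sequences. This suggests working backwards. Once the levels above $t$ are known, we can query level $t$ through the identity
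\begin{equation}\label{eq:identity}
V(h)=\frac{r(h\circ f)}{\beta}+\log\frac{\pi_0(f\mid h)}{\ps(f\mid h)},
\end{equation}
which holds for every completion $f$. We could then learn level $t$ by the method of \cite{GLS25b}. This plan meets two obstacles, and each costs a factor exponential in $T$.
\begin{enumerate}
\item A learned level is accurate only on most of its training distribution. Queries at lower levels need it on other inputs. If we prepare for all of these in advance, each level needs polynomially more samples than the level below it.
\item Learning a level multiplies the error of its queries by a polynomial factor. Identity \eqref{eq:identity} then passes the larger error to the next level.
\end{enumerate}

\subsection{Certifying predictions by linear programming}

The sampler of \cite{GLS25b} solves one linear program for the coefficients of all prefixes of a sequence. We use its transpose. For $y\in\Sigma^t$, we look for bounded combinations $b_0,\dots,b_t$ of stored futures, where $b_s$ stands for the suffix $y_{s+1:t}$. We require that $b_s$ has the same effect on every seed in $\cH_s$ as the token $y_{s+1}$ followed by $b_{s+1}$. The seeds span all histories, so the two also have the same effect on the actual prefix $y_{1:s}$, which we never query. These relations telescope to a formula for $L(y)$.

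\begin{idea}
With seeds, every feasible solution of the program certifies its own prediction. If the program is infeasible, some suffix of the input is a new direction, and this can happen only polynomially often.
\end{idea}

We can therefore extend each level at the moment it is needed, on whatever input arises. This removes the first obstacle.

\subsection{Stopping the growth of errors by importance sampling}

\begin{idea}
Use the learned levels only to propose completions, and average the exponential of \eqref{eq:identity} over the proposals.
\end{idea}

If $f\sim\hat\pi(\cdot\mid h)$, then $e^{r(h\circ f)/\beta}\pi_0(f\mid h)/\hat\pi(f\mid h)$ has mean exactly $e^{V(h)}$, whatever the errors of $\hat\pi$. In general this helps little, since much of the mean may come from completions that are never drawn. Certification rules that out: along \emph{every} path the weight is close to its mean. Errors at higher levels thus cause only variance, which sampling removes. All levels can be stored to the same accuracy.

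\subsection{Putting it all together}

To answer a prompt, the algorithm generates tokens from certified predictions. When a prediction at level $t$ cannot be certified, it pauses and measures new entries of level $t$. Each measurement generates completions, which may in turn pause to extend higher levels. The recursion can have depth $T$. Its total size is polynomial, because every pause doubles one of polynomially many bounded determinants.

\section{Related Work}

\paragraph{Low logit rank and automata.} Our starting point is \cite{GLS25a,GLS25b}. From \cite{GLS25b} we take two ideas: one linear program across all positions, and an elliptical potential that bounds the number of futures. Their algorithm checks its predictions against the teacher on samples from the teacher, and we have neither source of information. Seeds are a quantitative, linear analogue of the representative samples with which Angluin \cite{Ang81} identifies automata from membership queries; see \cite{BBB00} for weighted automata. In these works the low-rank function is the one being queried. Here the reward need not have low rank, and it determines $L$ only through exponentially large sums.

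\paragraph{Efficient post-training.} The closest RL result is due to Foster, Mhammedi and Rohatgi \cite{FMR25}. They show that coverage lower-bounds the running time for linear softmax policies in their oracle model. They also show that token-level coverage suffices when the optimal regularized value function is linear in \emph{known} features. Their algorithm grows core sets as rollouts meet new directions, as does \cite{YHA22}. Our outer loop follows this pattern, and our predictor ``knows what it knows'' in the sense of \cite{LLW08}. The difference is that we have no feature vector with which to recognize a new direction or make a prediction. In exchange we need seeds, and we enumerate the vocabulary. Representation learning in low-rank MDPs usually assumes a class of candidate features and an oracle to optimize over it \cite{AKKS20}; we use neither. See \cite{ME26,HJK26} for recent analyses of coverage in policy gradient methods, and \cite{WFK21} for exponential error growth in offline RL.

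\paragraph{Learned proposals.} Fitting a proposal to reduce the variance of importance weights is a classical technique \cite{KBCP99,HBDD20}, and it has been applied to language models \cite{ZBMG24}. We supply a way to learn such a proposal without features and to certify it on every path.

\section{Algorithm}

\subsection{Preliminaries}

Real arithmetic, exponentials, logarithms and evaluations of $\pi_0$ have unit cost. The input parameters are rational, and stored values are rounded, so our linear programs have polynomial bit length. The notation $\widetilde O$ hides factors polylogarithmic in $T,q,m,\kappa,1/\beta,1/\ep,1/\delta$.

Set $\cR_0=\{\varnothing\}$ and $\cR_s=\cH_s\cup(\cH_{s-1}\circ\Sigma)$ for $1\le s<T$. The algorithm keeps a dictionary $\tL$ of estimates of $L$, and never changes a stored value. For each level $t\in\{p+1,\dots,T\}$ and each $0\le s<t$, it keeps a list of futures $\cF_{t,s}\subseteq\Sigma^{t-s}$, initially empty. We put $\cF_{t,t}=\{\varnothing\}$. For $s<t$, write
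\[
v_s(f)=\big(\tL(g\circ f)\big)_{g\in\cR_s},\qquad
A_{t,s}=\theta^2I+\sum_{f\in\cF_{t,s}}v_s(f)v_s(f)^\top .
\]
The parameters $\theta,B,\eta,N,N'$ are set in Section~\ref{sec:params}.

\subsection{Algorithm description}

For $y\in\Sigma^t$, consider the following program in the variables $b_s\in\R^{\cF_{t,s}}$ for $0\le s<t$, with $b_t(\varnothing)=1$ fixed. For all $0\le s<t$ and $g\in\cH_s$,
\begin{equation}\label{eq:lp}
\|b_s\|_1\le B,\qquad
\Big|\sum_{f\in\cF_{t,s}}b_s(f)\,\tL(g\circ f)-\sum_{f\in\cF_{t,s+1}}b_{s+1}(f)\,\tL(g\circ y_{s+1}\circ f)\Big|\le4\theta .
\end{equation}
If the program is infeasible, $\Predict(y)$ returns $\bot$. Otherwise it finds a solution by a fixed deterministic method and returns $\sum_{f\in\cF_{t,0}}b_0(f)\tL(f)$. It reads only stored values and makes no reward queries. Algorithm~\ref{alg:main} gives the remaining procedures.

\begin{algorithm}[ht]
\caption{Post-training from outcome rewards}\label{alg:main}
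\begin{algorithmic}[1]
\State For $t=T,T-1,\dots,p+1$, call $\Store(g\circ a)$ for all $g\in\cH_{t-1}$ and $a\in\Sigma$.
\State Answer each prompt $x$ with the sequence produced by $\Rollout(x)$.
\Statex
\Procedure{$\Rollout$}{$h$}
\State $y\gets h$ and $W\gets1$.
\While{$|y|<T$}
\For{$a\in\Sigma$}
\State If $\Predict(y\circ a)=\bot$, call $\Update(y\circ a)$.
\State $\ell_a\gets\Predict(y\circ a)$.
\EndFor
\State Draw $a$ from the distribution $P(a)\propto\pi_0(a\mid y)e^{\ell_a}$.
\State $W\gets W\cdot\pi_0(a\mid y)/P(a)$, then $y\gets y\circ a$.
\EndWhile
\State \Return $(y,W)$.
\EndProcedure
\Statex
\Procedure{$\Update$}{$y$}\Comment{$t=|y|$}
\For{$s=0,\dots,t-1$}
\State Let $f=y_{s+1:t}$, and call $\Store(g\circ f)$ for all $g\in\cR_s$.
\State If $v_s(f)^\top A_{t,s}^{-1}v_s(f)>1$, add $f$ to $\cF_{t,s}$.
\EndFor
\EndProcedure
\Statex
\Procedure{$\Store$}{$h\circ a$}\Comment{does nothing if $\tL(h\circ a)$ is already stored}
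\State $\hat V_{a'}\gets\Value(h\circ a')$ for each $a'\in\Sigma$.
\State Round $\hat V_a-\frac1q\sum_{a'}\hat V_{a'}$ to the nearest multiple of $\eta$.
\State Clip the result to $[-1/\beta,1/\beta]$ and store it as $\tL(h\circ a)$.
\EndProcedure
\Statex
\Procedure{$\Value$}{$h$}
\For{$i=1,\dots,N$}
\State $(y^i,W_i)\gets\Rollout(h)$. Let $\hat r_i$ be the mean of $N'$ reward queries at $y^i$.
\EndFor
\State \Return $\log\big(\frac1N\sum_iW_i\,e^{\hat r_i/\beta}\big)$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\paragraph{The frozen policy.} Any state of the dictionary and lists after initialization defines a policy $\hat\pi$ that needs no reward oracle. It generates tokens as $\Rollout$ does but never calls $\Update$. At the first $\bot$, it completes the response using $\pi_0$.

\section{Analysis of the Algorithm}

\subsection{Technical preliminaries}

We begin with two standard facts. The first is a form of the elliptical potential lemma.

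\begin{lemma}\label{lem:potential}
Let $v_1,\dots,v_k$ be vectors of a common dimension at most $n$, with entries in $[-1/\beta,1/\beta]$. Let $A_j=\theta^2I+\sum_{i\le j}v_iv_i^\top$.
\begin{enumerate}
\item[(a)] If $v_j^\top A_{j-1}^{-1}v_j>1$ for all $j\le k$, then $2^k\le(1+k/(\beta\theta)^2)^n$.
\item[(b)] If $v^\top A_k^{-1}v\le1$, there is $b\in\R^k$ with $\|b\|_1\le\sqrt k$ and $\|v-\sum_ib_iv_i\|_\infty\le\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), we have $\det A_j=(1+v_j^\top A_{j-1}^{-1}v_j)\det A_{j-1}$, so $\det(A_k/\theta^2)\ge2^k$. The eigenvalues of $A_k/\theta^2$ have mean at most $1+k/(\beta\theta)^2$, and the AM--GM inequality gives the claim.

For (b), let $M$ have columns $v_i$ and put $b=M^\top A_k^{-1}v$. Then $v-Mb=\theta^2A_k^{-1}v$, and hence $\|b\|_2^2+\|v-Mb\|_2^2/\theta^2=v^\top A_k^{-1}v\le1$.
\end{proof}

For $\Lambda\ge1$, say that $\phi:X\to\R^d$ has \emph{leverage $\Lambda$} under a distribution $\nu$ on $X$ if $\phi(x)\phi(x)^\top\preceq\Lambda\,\E_\nu[\phi\phi^\top]$ for every $x\in X$.

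\begin{lemma}\label{lem:sample}
Suppose $\phi$ has leverage $\Lambda$ under $\nu$, and draw $m\ge8\Lambda\log(d/\delta)$ independent samples $x_i\sim\nu$. With probability at least $1-\delta$, every $\phi(x)$ equals $\sum_ic_i\phi(x_i)$ for some $c$ with $\|c\|_1\le\sqrt{2\Lambda}$.
\end{lemma}
\begin{proof}
Every $\phi(x)$ lies in the range of $\E_\nu[\phi\phi^\top]$. After restricting to this range and changing basis, we have $\E_\nu[\phi\phi^\top]=I$ and $\|\phi(x)\|_2^2\le\Lambda$. Let $G=\sum_i\phi(x_i)\phi(x_i)^\top$. The matrix Chernoff bound \cite{Tro12} gives $\Pr[\lambda_{\min}(G)<m/2]\le d\,e^{-m/(8\Lambda)}$. Outside this event, take $c_i=\phi(x_i)^\top G^{-1}\phi(x)$. Then $\|c\|_2^2=\phi(x)^\top G^{-1}\phi(x)\le2\Lambda/m$.
\end{proof}

\subsection{Settings of the parameters}\label{sec:params}

Given $\ep,\delta\in(0,1)$, we set:
\begin{itemize}
\item $n=m(q+1)$, which bounds $|\cR_s|$;
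\item $\xi=\ep/(4T)$, the accuracy of predictions, and $\theta=\xi/(14T\kappa)$;
\item $K$, the least positive integer with $2^K>(1+K/(\beta\theta)^2)^n$, so that $K=\widetilde O(mq)$;
\item $B=\lceil\sqrt K\rceil$, and $\eta=\theta/B$, the accuracy of stored values;
\item $E=2T^3Knq$, which will bound the number of calls to $\Value$;
\item $N=\lceil512(\ep/\eta)^2\log(8E/\delta)\rceil$ and $N'=\lceil32(\beta\eta)^{-2}\log(8EN/\delta)\rceil$.
\end{itemize}
Throughout Sections~\ref{sec:lemmas} and~\ref{sec:main} we assume that the $\cH_s$ are $(\kappa,\ep_0)$-seeds and that
\begin{equation}\label{eq:cond}
\ep\ge16\,T^2B\,\ep_0 .
\end{equation}

\subsection{Supporting lemmas}\label{sec:lemmas}

We first show that feasibility implies accuracy.

\begin{lemma}\label{lem:sound}
Suppose all stored values of level $t$ are within $\eta$ of $L$. If $y\in\Sigma^t$ and $\Predict(y)\ne\bot$, then $|\Predict(y)-L(y)|\le\xi$. This uses \eqref{eq:seed} only for $h=y_{1:s}$ and $f\in\cC_{t,s}:=\cF_{t,s}\cup(\Sigma\circ\cF_{t,s+1})$, where $0\le s<t$.
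\end{lemma}
\begin{proof}
Let $(b_s)$ solve \eqref{eq:lp}, and put $S_s=\sum_{f\in\cF_{t,s}}b_s(f)L(y_{1:s}\circ f)$. Then $S_t=L(y)$ and $|S_0-\Predict(y)|\le B\eta=\theta$. For $s<t$ and $h\in\Sigma^s$, define
\[
D_s(h)=\sum_{f\in\cF_{t,s}}b_s(f)L(h\circ f)-\sum_{f\in\cF_{t,s+1}}b_{s+1}(f)L(h\circ y_{s+1}\circ f).
\]
This is a combination of entries of row $h$ in the columns $\cC_{t,s}$. Its coefficients do not depend on $h$ and have $\ell_1$ norm at most $2B$. For $g\in\cH_s$, the program gives $|D_s(g)|\le4\theta+2B\eta=6\theta$. Take the coefficients $c$ that \eqref{eq:seed} provides for $y_{1:s}$. Then
\[
|S_s-S_{s+1}|=|D_s(y_{1:s})|\le\Big|\sum_gc_gD_s(g)\Big|+2B\ep_0\le6\kappa\theta+2B\ep_0 .
\]
Summing over $s$ bounds the error by $7T\kappa\theta+2TB\ep_0$. The first term equals $\xi/2$, and the second is at most $\xi/2$ by \eqref{eq:cond}.
\end{proof}

The next lemma bounds the work. It holds on every run, whether or not the stored values are accurate.

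\begin{lemma}\label{lem:count}
Every procedure terminates, and $\Predict(y)\ne\bot$ after $\Update(y)$. Over any stream of prompts there are at most $T^2K$ calls to $\Update$ and at most $E$ calls to $\Value$.
\end{lemma}
\begin{proof}
A call to $\Store$ at level $t$ triggers calls to $\Update$ only at levels above $t$. So the recursion has finite depth, and calls to $\Update$ at one level are never nested. By Lemma~\ref{lem:potential}(a), no list ever reaches size $K$.

Consider the state after $\Update(y)$, where $y\in\Sigma^t$. For each $s<t$ there is $b_s$ with
\[
\|b_s\|_1\le B,\qquad\Big\|v_s(y_{s+1:t})-\sum_{f\in\cF_{t,s}}b_s(f)v_s(f)\Big\|_\infty\le\theta .
\]
Indeed, if $y_{s+1:t}$ was added we take its indicator vector, and otherwise we use Lemma~\ref{lem:potential}(b). Fix $g\in\cH_s$. Since $g\in\cR_s$, the first sum in \eqref{eq:lp} is within $\theta$ of $\tL(g\circ y_{s+1:t})$. The second sum is within $\theta$ of the same stored number. For $s+1<t$ this holds because $g\circ y_{s+1}\in\cR_{s+1}$, and for $s+1=t$ the two are equal. So the program is feasible.

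The program was infeasible before the call, and stored values do not change. Hence the call enlarged some list of level $t$. This allows at most $TK$ calls per level. Each call directly stores at most $Tn$ values, and initialization stores at most $n$ per level. So at most $2T^3Kn$ values are stored, at a cost of $q$ calls to $\Value$ each.
\end{proof}

We now show that all levels are stored to the same accuracy.

\begin{lemma}\label{lem:accurate}
With probability at least $1-\delta/2$, every value ever stored is within $\eta$ of $L$. On this event, every distribution $P$ used by $\Rollout$ at a history $y$ satisfies
\begin{equation}\label{eq:ratio}
\Big|\log\frac{P(a)}{\ps(a\mid y)}\Big|\le\frac{\ep}{2T}\qquad\text{for all }a\in\Sigma .
\end{equation}
\end{lemma}
\begin{proof}
If the stored values are accurate, then $|\ell_a-L(y\circ a)|\le\xi$ for all $a$ by Lemma~\ref{lem:sound}. This changes the numerator and the normalizer of $\ps(a\mid y)$ by factors in $[e^{-\xi},e^{\xi}]$, which gives \eqref{eq:ratio}.

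Say that a call $\Value(h)$ \emph{errs} if the number it computes differs from $V(h)$ by more than $\eta/4$. Consider an \emph{idealized run}, in which a call that errs returns $V(h)$ instead. The real and idealized runs agree until a call errs. In the idealized run every stored value has error at most $\eta/2$ before rounding, and at most $\eta$ after rounding and clipping. So \eqref{eq:ratio} always holds there. It suffices to bound the probability that some call errs in the idealized run.

Fix a call $\Value(h)$ and condition on everything before it starts. Let $P_j$ be the distribution of token $j$ in its $i$th rollout. By \eqref{eq:opt},
\[
X_i:=W_i\,e^{r(y^i)/\beta-V(h)}=\prod_{j=|h|+1}^{T}\frac{\ps(y^i_j\mid y^i_{1:j-1})}{P_j(y^i_j)} .
\]
The distribution $P_j$ may depend on updates made during the rollout, but it is fixed before token $j$ is drawn. So each factor has conditional mean one, and $X_i$ has mean one given everything before the $i$th rollout. By \eqref{eq:ratio}, we have $|\log X_i|\le\ep/2$, and thus $|X_i-1|\le\ep$. For the mean $\bar X$ of the $X_i$, Azuma's inequality gives
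\[
\Pr\big[|\bar X-1|>\eta/16\big]\le2e^{-N\eta^2/(512\ep^2)}\le\frac{\delta}{4E}.
\]
By Hoeffding's inequality, the probability that $|\hat r_i-r(y^i)|>\beta\eta/8$ for some $i$ is at most $2Ne^{-N'\beta^2\eta^2/32}\le\delta/(4E)$. If neither event occurs, the error of the call is at most $|\log\bar X|+\eta/8\le\eta/4$.

Order the calls by their starting times. There are at most $E$ of them by Lemma~\ref{lem:count}, and a union bound completes the proof.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose we are given $(\kappa,\ep_0)$-seeds of size $m$, and $\ep,\delta\in(0,1)$ satisfy \eqref{eq:cond}.
\begin{enumerate}
\item[(a)] On any stream of prompts, possibly infinite and adaptively chosen, Algorithm~\ref{alg:main} makes at most
\[
Q=\widetilde O\Big(\frac{T^{11}m^4q^5\kappa^4}{\beta^2\ep^2}\Big)
\]
reward queries in total, and spends $\poly(Q)$ time per prompt. With probability at least $1-\delta/2$, every token of every response is drawn from a distribution satisfying \eqref{eq:ratio}.
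\item[(b)] Given $\widetilde O(T^2mq/\ep)$ prompts from any distribution $\cP$, we can find with at most $Q$ reward queries and in $\poly(Q)$ time a frozen policy $\hat\pi$ such that, with probability at least $1-\delta$,
\[
\E_{x\sim\cP}\,\TV\big(\hat\pi(\cdot\mid x),\ps(\cdot\mid x)\big)\le\ep
\qquad\text{and}\qquad J(\ps)-J(\hat\pi)\le\ep .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
There are at most $ENN'$ reward queries. We have $E=\widetilde O(T^3m^2q^3)$ and $\eta^{-2}=\widetilde O(T^4mq\kappa^2/\ep^2)$, which gives the bound $Q$. Each rollout, apart from its updates, solves at most $2Tq$ linear programs of polynomial size. Part (a) now follows from Lemmas~\ref{lem:count} and~\ref{lem:accurate}.

For (b), run the algorithm on independent prompts from $\cP$. Freeze it once
\[
N''=\big\lceil(2/\ep)\log\big(2(T^2K+1)/\delta\big)\big\rceil
\]
consecutive responses need no update. The state takes at most $T^2K+1$ values between responses, so this uses at most $(T^2K+1)N''$ prompts. For a given state, let $u(x)$ be the probability that its frozen policy meets $\bot$ on prompt $x$. This is also the probability that $\Rollout(x)$ makes an update. A state with $\E_xu(x)>\ep/2$ survives $N''$ prompts with probability at most $e^{-\ep N''/2}$. So with probability at least $1-\delta$, the final state has $\E_xu(x)\le\ep/2$ and accurate stored values.

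Assume this. By Lemma~\ref{lem:sound}, a response $f$ that meets no $\bot$ satisfies $|\log(\hat\pi(f\mid x)/\ps(f\mid x))|\le\ep/2$. Hence the total variation distance on $x$ is at most $u(x)+\ep/2$. If a response first meets $\bot$ at history $h$, its remaining tokens add $V(h)-r(x\circ f)/\beta\le1/\beta$ to this log-ratio, by \eqref{eq:identity}. Therefore
\[
J(\ps)-J(\hat\pi)\le\beta\,\E_x\big[\ep/2+u(x)/\beta\big]\le\ep .\qedhere
\]
\end{proof}

\begin{remark}[Exact rewards and preferences]\label{rem:pref}
With exact rewards we may take $N'=1$. The number of queries is then polylogarithmic in $1/\ep$ and $1/\beta$.

Suppose instead that we can only compare two responses $f,f'$ to a prompt $x$, and that $f$ wins with log-odds $r(x\circ f)-r(x\circ f')$. Fix a reference response $f_0$. Since the log-odds lie in $[-1,1]$, $O(N')$ comparisons estimate $r(x\circ f)-r(x\circ f_0)$ to the accuracy needed in Lemma~\ref{lem:accurate}. Subtracting a function of the prompt from $r$ changes neither $\ps$ nor $L$. So Theorem~\ref{thm:main} holds for such preference queries too.
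\end{remark}

\subsection{Errors that are small on average}\label{sec:avg}

The definition of approximate logit rank in \cite{GLS25b} measures the mean error when a history and a future are drawn independently. We now allow this kind of error.

Let $\nu$ be a distribution on $\Sigma^T$ that we can sample, such as base model text or random tokens. A \emph{continued splice} is generated as follows. Choose $t\in\{p+1,\dots,T\}$ and then $s\in\{0,\dots,t-1\}$ uniformly. Draw $z,z'\sim\nu$ independently and form $z_{1:s}\circ z'_{s+1:t}$. Replace the tokens at positions $s$ and $t$ by uniform ones, and complete the sequence using $\ps$. Here and below, position $0$ is ignored. Let $\cD$ be the equal mixture of $\nu$, the law of a continued splice, and the law of a prompt from $\cP$ completed by $\ps$.

\begin{definition}\label{def:avg}
The shift has \emph{$\epavg$-approximate rank $d$ with leverage $\Lambda$} if for each level $t$ and each $s<t$ there are maps $\phi:\Sigma^s\to\R^d$ and $\psi:\Sigma^{t-s}\to\R^d$ with the following properties.
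\begin{enumerate}
\item[(i)] The error $e_{t,s}(h,f):=|L(h\circ f)-\langle\phi(h),\psi(f)\rangle|$ has mean at most $\epavg$. Here $h=y_{1:s}$ and $f=y'_{s+1:t}$ for independent $y,y'\sim\cD$, with the tokens at positions $s$, $s+1$ and $t$ replaced by uniform ones.
\item[(ii)] For $z\sim\nu$ and a uniform token $a$, the map $\phi$ has leverage $\Lambda$ under the law of $z_{1:s}$, and $\psi$ has leverage $\Lambda$ under the law of $z_{s+1:t-1}\circ a$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:avg}
There is a polynomial $M$ in $T,q,d,\Lambda,1/\beta,1/\ep,1/\delta$ such that the following holds. Suppose Definition~\ref{def:avg} is satisfied with $\epavg\le1/M$. Using samples from $\nu$ and reward queries, we can find in time $M$ a frozen policy $\hat\pi$ with $\E_{x\sim\cP}\TV(\hat\pi(\cdot\mid x),\ps(\cdot\mid x))\le\ep$, with probability at least $1-\delta$.
\end{theorem}
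\begin{proof}
Use the parameters of Section~\ref{sec:params}, except that $K=m=\lceil8\Lambda\log(8dT^2/\delta)\rceil$ and $B=\kappa=\lceil\sqrt{2\Lambda}\rceil$. For each pair $s<t$, draw $m$ histories and $m$ futures from the laws in (ii), all independently. They form the seeds $\cH_s$ used at level $t$ and the list $\cF_{t,s}$. Thus each level has its own sets $\cH_s$ and $\cR_s$. For $t=T,\dots,p+1$, call $\Store$ on $\cH_{t-1}\circ\Sigma$ and on every $\cR_s\circ\cF_{t,s}$. Make no updates, and abort if a rollout meets $\bot$. This takes at most $E$ calls to $\Value$. Output the frozen policy.

By Lemma~\ref{lem:sample}, with probability at least $1-\delta/4$ the samples span all the vectors $\phi(h)$ and $\psi(f)$ with coefficients of $\ell_1$ norm at most $B$. Call this the spanning event.

\emph{Good inputs.} Let $\zeta=\theta/(1+B)$. Call $y\in\Sigma^t$ \emph{good} if, for every $s<t$,
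\[
e_{t,s}\le\zeta\quad\text{on}\quad\big((\cR_s\cup\{y_{1:s}\})\times\cC_{t,s}\big)\ \cup\ \big(\cR_s\times\{y_{s+1:t}\}\big).
\]
Suppose the spanning event holds, level $t$ is stored accurately, and $y$ is good. Choose $b_s$ with $\psi(y_{s+1:t})=\sum_fb_s(f)\psi(f)$ and $\|b_s\|_1\le B$. Then both sums in \eqref{eq:lp} are within $B\eta+(1+B)\zeta=2\theta$ of $L(g\circ y_{s+1:t})$, so the program is feasible. Expanding $\phi(y_{1:s})$ in the same way gives \eqref{eq:seed} on $\cC_{t,s}$ with $\ep_0=(1+B)\zeta=\theta$. This value satisfies \eqref{eq:cond}, because $B=\kappa$. By Lemma~\ref{lem:sound}, $\Predict(y)$ is within $\xi$ of $L(y)$.

\emph{Most inputs are good.} Call a completion $y$ of $h$ \emph{clean} if $y_{1:t-1}\circ a$ is good for all $t>|h|$ and $a\in\Sigma$. Let $u(h)$ be the probability, given the samples, that the completion drawn from $\ps$ is not clean.

Let $h$ be a prompt from $\cP$, or one of the at most $E$ arguments of $\Value$, indexed by the samples and tokens that form it. The law of $h$ followed by its $\ps$-completion is pointwise at most $3T^2q^2\cD$. This sequence is independent of the samples of all levels above $|h|$. Also $\nu\le3\cD$, and replacing a uniform token by any other token multiplies a density by at most $q$. So each pair examined in the definition of cleanness has independent components, and its law is at most $9T^2q^5$ times the law in (i). There are $\poly(T,q,m)$ such pairs. Markov's inequality and a union bound give
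\[
\E\,u(h)\le u_0:=\poly(T,q,m)\cdot\epavg/\zeta .
\]

\emph{Conclusion.} Take the idealized run of Lemma~\ref{lem:accurate}, and in addition let $\Predict$ return $L(y)$ whenever $y$ is not good. On the spanning event, \eqref{eq:ratio} always holds in this run. As before, some call then errs with probability at most $\delta/2$. Given the past, each rollout has law at most $e^{\ep/2}\ps\le2\ps$. So the probability that the spanning event holds and some rollout is not clean is at most $2ENu_0$. If no call errs and all rollouts are clean, the real run equals the idealized one, and all stored values are accurate.

In that case $\hat\pi(f\mid x)\ge e^{-\ep/2}\ps(f\mid x)$ for every clean response. The total variation distance on $x$ is then at most $u(x)+\ep/2$. Finally, $\E_{x\sim\cP}u(x)\le\ep/2$ except with probability $2u_0/\ep$. Choose $M$ so that $2ENu_0+2u_0/\ep\le\delta/4$.
\end{proof}

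\subsection{Implications: classes in which seeds are free}

Any mean-centered function bounded by $\lambda$ is the shift of some instance. To see this, define $\ps$ from the function, and take $r=\frac12+\beta\log(\ps/\pi_0)$ with $1/\beta=\max\{1,4T\lambda\}$. We give two classes of shifts for which the learner can produce its own seeds.

\begin{corollary}[Sparse polynomials]\label{cor:sparse}
Let $\Sigma=\{\pm1\}$, and suppose each level of $L$ is a multilinear polynomial with at most $d$ monomials, of any degrees. Then for every $\ep,\delta\in(0,1)$, the guarantee of Theorem~\ref{thm:main}(b) is attained in time $\poly(T,d,1/\beta,1/\ep,\log(1/\delta))$ with no seeds given.
\end{corollary}
\begin{proof}
For each $s$, let $\phi(h)$ list the distinct restrictions to the first $s$ variables of the at most $dT$ monomials. For every future $f$, the value $L(h\circ f)$ is linear in $\phi(h)$. The coordinates of $\phi$ are $\pm1$-valued and orthonormal under the uniform distribution, so $\phi$ has leverage $dT$. By Lemma~\ref{lem:sample}, $O(dT\log(dT/\delta))$ random strings of each length are $(\sqrt{2dT},0)$-seeds with probability at least $1-\delta/2$.
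\end{proof}

For example, let $\pi_0$ be uniform and $L(y_{1:t})=y_t\prod_{i\in S_t}y_i$ for unknown sets $S_t\subseteq[t-1]$. An optimal response passes about $88\%$ of these hidden parity checks. A response from the base model does so with probability $e^{-\Omega(T-p)}$.

The second class consists of input-switched affine networks, which characterize exactly low logit rank \cite{GLS25a}. Suppose that
\[
L(y_{1:t})=\langle w_{t,y_t},x_{t-1}\rangle,\qquad x_t=M_{t,y_t}x_{t-1}+u_{t,y_t}\in\R^d,\qquad\|x_0\|_2\le1,
\]
and that every product $M_{t,y_t}\cdots M_{s,y_s}$ has operator norm at most $\alpha$, where $\alpha\ge1$. The network is \emph{$\rho$-smoothed}, for $\rho\in(0,1]$, if its token embeddings are $u_{t,a}=\bar u_{t,a}+\rho\gamma_{t,a}$. Here $\|\bar u_{t,a}\|_2\le1$, the $\gamma_{t,a}$ are independent standard Gaussian vectors, and all other parameters are fixed in advance. Note that we perturb the optimal policy, and the reward changes with it.

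\begin{corollary}[Smoothed networks]\label{cor:smooth}
Suppose $L$ is computed by a $\rho$-smoothed network and $q\ge d+1$. Fix distinct tokens $a_0,\dots,a_d$. With probability at least $1-\delta$, the sets $\cH_s=\{a_0^{s-1}\circ a_i:0\le i\le d\}$ are $(\kappa,0)$-seeds with $\kappa=\poly(T,q,\alpha,1/\rho,1/\delta)$. Theorem~\ref{thm:main} then applies for every $\ep\in(0,1)$.
\end{corollary}
\begin{proof}
By Markov's inequality, all $\|\gamma_{t,a}\|_2^2\le2Tqd/\delta$ with probability at least $1-\delta/2$. Then every state has norm at most some $R=\poly(T,q,\alpha,1/\delta)$.

Fix $s\ge1$. Let $z_i$ be the state after $a_0^{s-1}\circ a_i$, and let $Z$ have columns $z_i-z_0$ for $1\le i\le d$. Condition on all perturbations except $\gamma_{s,a_1},\dots,\gamma_{s,a_d}$. Then $Z$ is a fixed matrix plus independent $N(0,\rho^2)$ entries. Such a matrix satisfies $\Pr[\|Z^{-1}\|\ge\tau]\le2.35\sqrt d/(\rho\tau)$ \cite{SST06}. So with probability at least $1-\delta/2$, we have $\|Z^{-1}\|\le5T\sqrt d/(\rho\delta)$ for all $s$.

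Every state at time $s$ is now $z_0+Zc'$ with $\|c'\|_1\le2R\sqrt d\,\|Z^{-1}\|$. This is an affine combination of the $z_i$ with $\ell_1$ norm at most $1+2\|c'\|_1$. For each future $f$, the value $L(h\circ f)$ is affine in the state after $h$, so \eqref{eq:seed} holds with $\ep_0=0$.
\end{proof}

\subsection{Demonstrations and coverage cannot replace seeds}

We assume a pseudorandom family of functions $G:\{\pm1\}^k\to\{\pm1\}$, each computed by a circuit of fan-in two and depth $O(\log k)$. Such families exist under the decisional Diffie--Hellman assumption \cite{NR04}.

\begin{theorem}\label{thm:hard}
Under this assumption, no polynomial-time algorithm does the following. Given a reward oracle and independent demonstrations $x\sim\cP$, $f\sim\ps(\cdot\mid x)$, it outputs with probability $2/3$ an efficiently sampleable policy $\hat\pi$, making no reward queries, with $\E_{x\sim\cP}\TV(\hat\pi(\cdot\mid x),\ps(\cdot\mid x))\le1/10$.

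This holds even when $q=2$, $\pi_0$ is uniform, $1/\beta=O(T^2)$, the shift has exact rank $O(T)$, and $\ps(\cdot\mid x)\le4\pi_0(\cdot\mid x)$ for all $x$ in the support of $\cP$.
\end{theorem}

The proof uses the repeated-input reduction of Pitt and Warmuth \cite{PW90}. As in \cite{AK95}, it makes queries outside the distribution useless. The new step is to hide almost all the probability of a malformed prompt on secret responses. This lets us cancel the information in the scores of all other responses while keeping the rank low.

\begin{proof}
By Barrington's theorem \cite{Bar89}, $G$ has a width-five branching program of some fixed length $D=\poly(k)$. Let $p=kD$. Executing instruction $j$ on the $j$th block of $k$ bits gives a layered five-state automaton. It reads $z\in\{\pm1\}^p$ once, in order, and outputs $\Gamma(z)\in\{\pm1\}$. If $z$ consists of $D$ copies of $x$, then $\Gamma(z)=G(x)$. Let $\cP$ be the law of $D$ copies of a uniform $x$. The count $v(z)=\#\{i\le p-k:z_i\ne z_{i+k}\}$ vanishes exactly on the support of $\cP$.

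A response is $(b,c,u)\in\{\pm1\}\times\{\pm1\}\times\{\pm1\}^k$. Choose a uniform secret $w\in\{\pm1\}^k$, and write $\tau=b\,\Gamma(z)$. Define $\ps$ by the following log-odds.
\begin{itemize}
\item For $b=1$ against $b=-1$, they are $2\Gamma(z)$.
\item For $c=-1$ against $c=1$, they are $k-2k\,v(z)-\tau$.
\item For $u_j\ne w_j$ against $u_j=w_j$, they are $-k-j\log2-\tau$ if $c=1$ and $u_{1:j-1}=w_{1:j-1}$, and $0$ otherwise.
\end{itemize}

\emph{Rank and coverage.} For a history of length at most $p$ and a fixed future, each logit is affine in the indicator vector of the automaton's state, the number of mismatches so far, and the last $k$ bits. For a longer history, it is linear in $1,v,\tau,I,I\tau$, where $I$ indicates that $c=1$ and that $u$ has matched $w$ so far. So the rank is $O(k)$.

When $v=0$, each response with $c=-1$ has probability at most $2^{-k}$. Those with $c=1$ have total probability at most $e^{1-k}\le2^{-k}$, for $k\ge4$. Since $\pi_0$ gives each response probability $2^{-k-2}$, the coverage bound follows.

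\emph{The reward.} Put $S=\log\ps(b,c,u\mid z)+\log(e+e^{-1})+k\log2$. For large $k$ we have $|S|\le3kT$. With $\beta=1/(6kT)$, the reward $r=\frac12+\beta S$ lies in $[0,1]$ and has optimal policy $\ps$.

If an outcome has log-odds $\lambda\le1-k$, its log-probability is $\lambda-O(e^{-k})$, and that of its complement is $-O(e^{-k})$. So when $c=1$ and $u\ne w$, the tokens of $u$ have total log-probability $-k-\tau-k\log2-O(ke^{-k})$, wherever the first mismatch is. The token $b$ has log-probability $\tau-\log(e+e^{-1})$. Adding the term for $c$, we find that for $u\ne w$ the score $S$ is within $O(ke^{-k})$ of the following table.
\[
\begin{array}{c|cc}
 & c=-1 & c=1\\\hline
v(z)=0 & \tau & \tau-2k\\
v(z)\ge1 & k-2k\,v(z) & -k
\end{array}
\]
The table does not involve $w$, and it involves $\Gamma(z)$ only where $\Gamma(z)=G(x)$.

\emph{The reduction.} Let the reward oracle return Bernoulli variables. Given oracle access to $G$, answer the learner's reward queries according to the table. Simulate a demonstration by drawing $x$, drawing $b$ with the correct bias, setting $c=-1$, and drawing $u$ uniformly. This simulation is independent of $w$, so the learner queries a response with $u=w$ with probability at most $\poly(k)2^{-k}$. Hence the simulated and true interactions are within $2^{-\Omega(k)}$ in total variation.

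Under $\ps$, the bit $b$ equals $G(x)$ with probability $e/(e+e^{-1})>0.88$. A successful $\hat\pi$ therefore predicts $G(x)$ with probability above $0.78$. Test it on $k$ fresh inputs, and accept if it is right on at least $65\%$ of them. For pseudorandom $G$ we accept with probability at least $2/3-o(1)$. For a truly random $G$, the test inputs are distinct and unqueried with probability $1-o(1)$, so we accept with probability $o(1)$. This contradicts pseudorandomness.
\end{proof}

\section{Conclusions and Future Directions}

Low logit rank can support the training of a new model as well as the copying of an existing one. For our algorithm, the relevant property of the available text is that it spans the row space of the optimal logits. It need not contain good responses. By Theorem~\ref{thm:hard}, containing good responses is not enough either.

The results have limits. Our assumptions concern the exact optimizer of a reward, whereas the experiments of \cite{GLS25a,GLS25b} concern trained models. As in \cite{GLS25b}, we need approximation errors far smaller than those measured so far. The algorithm also asks for rewards on spliced prompts and responses, where a learned reward model may be unreliable. We close with two questions.

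\paragraph{One-sided spanning with average errors.} Theorem~\ref{thm:main} needs no spanning set of futures, and Theorem~\ref{thm:avg} needs no uniform error bound. The futures found by Algorithm~\ref{alg:main} can be spliced up to $T$ times, so the proof of Theorem~\ref{thm:avg} does not control them.
\begin{problem}
Is there a polynomial-time algorithm that needs only spanning histories and an average-case error bound?
\end{problem}

\paragraph{Unmodified prompts.} A verifier may be defined only on well-formed prompts.
\begin{problem}
Under what conditions can a low-rank logit shift be learned when the learner chooses the responses but must take its prompts from $\cP$?
\end{problem}

\begin{thebibliography}{KBCP99}\small

\bibitem[AKKS20]{AKKS20} A. Agarwal, S. Kakade, A. Krishnamurthy and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. \emph{NeurIPS}, 2020.

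\bibitem[Ang81]{Ang81} D. Angluin. A note on the number of queries needed to identify regular languages. \emph{Information and Control}, 1981.

\bibitem[AK95]{AK95} D. Angluin and M. Kharitonov. When won't membership queries help? \emph{J. Comput. Syst. Sci.}, 1995.

\bibitem[Bar89]{Bar89} D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$. \emph{J. Comput. Syst. Sci.}, 1989.

\bibitem[BBB+00]{BBB00} A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. \emph{J. ACM}, 2000.

\bibitem[FMR25]{FMR25} D. J. Foster, Z. Mhammedi and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. arXiv:2503.07453, 2025.

\bibitem[GLS25a]{GLS25a} N. Golowich, A. Liu and A. Shetty. Sequences of logits reveal the low rank structure of language models. arXiv:2510.24966, 2025.

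\bibitem[GLS25b]{GLS25b} N. Golowich, A. Liu and A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.

\bibitem[HBDD20]{HBDD20} J. Heng, A. Bishop, G. Deligiannidis and A. Doucet. Controlled sequential Monte Carlo. \emph{Ann. Statist.}, 2020.

\bibitem[HJK+26]{HJK26} A. Huang, N. Jiang, S. M. Kakade, S. Malladi, A. Krishnamurthy and D. J. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

\bibitem[KBCP99]{KBCP99} C. Kollman, K. Baggerly, D. Cox and R. Picard. Adaptive importance sampling on discrete Markov chains. \emph{Ann. Appl. Probab.}, 1999.

\bibitem[LLW08]{LLW08} L. Li, M. Littman and T. Walsh. Knows what it knows: A framework for self-aware learning. \emph{ICML}, 2008.

\bibitem[ME26]{ME26} A. Mousavi-Hosseini and M. A. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.

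\bibitem[NR04]{NR04} M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. \emph{J. ACM}, 2004.

\bibitem[PW90]{PW90} L. Pitt and M. Warmuth. Prediction-preserving reducibility. \emph{J. Comput. Syst. Sci.}, 1990.

\bibitem[SST06]{SST06} A. Sankar, D. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 2006.

\bibitem[Tro12]{Tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.

\bibitem[WFK21]{WFK21} R. Wang, D. P. Foster and S. Kakade. What are the statistical limits of offline RL with linear function approximation? \emph{ICLR}, 2021.

\bibitem[YHA+22]{YHA22} D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazi\'c and C. Szepesv\'ari. Efficient local planning with linear function approximation. \emph{ALT}, 2022.

\bibitem[ZBMG24]{ZBMG24} S. Zhao, R. Brekelmans, A. Makhzani and R. Grosse. Probabilistic inference in language models via twisted sequential Monte Carlo. \emph{ICML}, 2024.

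\end{thebibliography}
\end{document}
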